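\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\kl}{\mathrm{KL}}
\newcommand{\mvb}{\mathrm{M}^3\mathrm{VB}}
\newcommand{\quan}{\mathrm{Quan}}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\epsilon}
\let\hat\widehat

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
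\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf A Short Proof of the Bernstein--von Mises Theorem\\
for Min-Max Median Variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the non-asymptotic Bernstein--von Mises theorem of Yan, Liu, Liu and Tu (2025) for min-max median variational Bayes, a method that combines $m$ data subsets of size $n$, some of them corrupted. The key step compares an arbitrary variational distribution with an explicit Gaussian and bounds the resulting median from below. Since the median is odd, the same comparison bounds the min-max value from above, and both assertions of the theorem follow from one inequality. No normalizing constant, posterior tail or local variational posterior has to be estimated. The argument also reduces the term $n^{-3/4}$ in the rate of the variational mean to $n^{-1}$, up to logarithms, and removes the tail assumption on the Hessian. When $m<\sqrt n/(\log n)^{3/2}$, we require the prior to be Lipschitz at the true parameter. An example shows that the original statement is false without some condition of this kind.
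\end{abstract}

\section{Introduction}

Bayesian inference describes uncertainty through a posterior distribution, which can seldom be computed exactly. Variational Bayes (VB) replaces it by the closest member of a tractable family in Kullback--Leibler (KL) divergence \citep{jordan,blei}. The frequentist behavior of this approximation is now well understood. \citet{alquier} and \citet{zhanggao} obtained contraction rates, and \citet{wangblei} proved a variational Bernstein--von Mises (BvM) theorem. Non-asymptotic versions are due to \citet{hanyang} for the mean-field family and to \citet{katsevich} for the Gaussian family.

These results assume clean data. To withstand outliers, one can split the sample and aggregate the pieces robustly. \citet{minsker17} take a geometric median of subset posteriors, \citet{padilla} do so for variational posteriors, and \citet{minskeryao} aggregate log-likelihoods instead. \citet{yan} recently introduced min-max median variational Bayes ($\mvb$), which applies the min-max median principle of \citet{lecue} to differences of KL divergences. Their main result, Theorem 4 of that paper, bounds the divergence of the aggregate from a Gaussian and shows that its mean nearly solves a finite-dimensional min-max problem. Their development passes through a BvM theorem for each local variational posterior and the exact solution for Gaussian local posteriors. A rate for the mean is then derived through an auxiliary quantile estimator.\footnote{This description is based on the main text of \citet{yan}; we have not seen its appendix. We know of no other proof, and no result of that paper is assumed here.}

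In this paper, we prove the theorem directly from the objective. On a typical clean subset, the objective at a distribution $F$ consists of a part common to all subsets, a term linear in the mean of $F$, and a small error. The common part can be taken out of the median. This gives a lower bound on the payoff of any $F$ against an explicit Gaussian, and that bound does three jobs. It localizes the estimator, it bounds the min-max value from below, and, with the players exchanged, it bounds that value from above. When $m$ is at most polynomial in $n$, the only probabilistic tool is Bernstein's inequality.

The ingredients have clear precedents. Bounding the median by quantiles of the clean subsets, and separating the mean of $F$ from its shape, are ideas of \citet{yan}. Localizing a min-max estimator by playing it against the true parameter is the method of \citet{lecue}; see also \citet{audibert}, \citet{lugosi} and \citet{minsker20}. \citet{depersin} express such estimators through directional medians. Testing a variational objective on a narrow Gaussian is standard \citep{alquier}. The Berry--Esseen analysis of medians, which \citet{yan} also use, comes from \citet{minsker19} and \citet{yin}.

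Our contribution has three parts. First, we obtain both inequalities of the theorem, with their original remainders and for every $m$, from a single deterministic comparison. Second, the same comparison gives the rate $\alpha_n/\sqrt n+1/\sqrt{mn}+1/n$, up to logarithms, where $\alpha_n$ is the corrupted fraction. Third, we show that one of the original conditions is redundant, and that a local condition on the prior must be added for small $m$.

\subsection{Paper Organization and Notations}

Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} states the conditions and results, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A distribution $F$ has density $f$, mean $\mu_F$ and covariance $\Sigma_F$. The standard normal distribution function is $\Phi$. The dimension $p$ is fixed. Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They may depend on $p$, on the model and data distribution, and on the numbers $\gamma,\delta$ below, but not on $m$, $n$ or $\alpha_n$.

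For $0<t<1$, the upper quantile $\quan_t$ of $k$ numbers is the average of their $\lceil tk\rceil$-th and $(\lfloor tk\rfloor+1)$-th largest values. Thus $\quan_{1/2}$ is the usual median, and $\quan_t(-x)=-\quan_{1-t}(x)$.

\section{Min-Max Median Variational Bayes}\label{sec:method}

\subsection{Preliminaries}

Let $\ell(\theta,X)=\log p(X|\theta)$ be a possibly misspecified log-likelihood on $\Theta\subset\R^p$, and let $\pi$ be a prior density. The $N=mn$ observations are split into subsets $\X_1,\dots,\X_m$ of size $n$. Those indexed by a non-random set $\cB$ of size $\lfloor\alpha_nm\rfloor$ are arbitrary, where $0\le\alpha_n\le1/2-\delta$ for a fixed $\delta>0$. The other subsets are called clean, and their observations are i.i.d.\ copies of $X$.

Put $\cL_j(\theta)=\sum_{X_i\in\X_j}\ell(\theta,X_i)$, and let $\hat\theta_j$ maximize $\cL_j$ over $\Theta$. The $m$-powered local posterior $P_j$ has density on $\Theta$ proportional to $\pi(\theta)\exp\{m\cL_j(\theta)\}$. We let $\theta^*$ maximize $\E\ell(\theta,X)$ and set $H=-\E\nabla^2\ell(\theta^*,X)$.

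\subsection{The Aggregated Distribution}

The $\mvb$ estimator of \citet{yan} is
\begin{equation}\label{eq:def}
\hat F=\argmin_{F\in\cQ}\ \sup_{G\in\cQ}\ \med_{1\le j\le m}\big\{\kl(F\|P_j)-\kl(G\|P_j)\big\},
\end{equation}
where $\cQ$ is the family of factorized Gaussians and the divergences are taken to be finite. If the infimum is not attained, $\hat F$ may be any distribution within $1/n$ of it.

\begin{remark}\label{rem:family}
The set $\Theta$ will be bounded, so a Gaussian on $\R^p$ has infinite divergence from $P_j$. We therefore read the members of $\cQ$ as factorized Gaussians conditioned on $\Theta$, with no restriction on their parameters. One could instead define the model on $\R^p$ and bound the parameters of unconditioned Gaussians. Appendix~\ref{app:extra} covers that reading as well.
\end{remark}

\section{Theory of Min-Max Median Variational Bayes}\label{sec:theory}

We work under the following conditions.

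\begin{condition}\label{c:prior}
$\pi(\theta^*)>0$, and $|\log\pi(\theta)-\log\pi(\theta^*)|\le M_1(1+|\theta-\theta^*|^{\eta_1})$ on $\Theta$ for some $\eta_1,M_1>0$.
\end{condition}

\begin{condition}\label{c:growth}
$\Theta$ is bounded and has $\theta^*$ as an interior point. For some $c_l,\rho>0$, the eigenvalues of $H$ lie in $[\rho,1/\rho]$, and $\E\{\ell(\theta^*,X)-\ell(\theta,X)\}\ge c_l|\theta-\theta^*|^2$ on $\Theta$.
\end{condition}

\begin{condition}\label{c:grad}
For some $\eta_2,M_2>0$, $\E\exp\{\eta_2|v^\top\nabla\ell(\theta,X)|\}\le M_2$ for all $\theta\in\Theta$ and $|v|=1$.
\end{condition}

\begin{condition}\label{c:third}
On an open convex set containing $\Theta$, $\ell(\cdot,X)$ is three times differentiable, and its third partial derivatives are bounded by a constant $L_1$.
\end{condition}

These are Conditions 1, 2, 3 and 5 of \citet{yan}. We have made explicit that $\theta^*$ is interior and that Taylor expansions are available along segments. Their Condition 4, a tail bound on the Hessian, follows from the others. We call the prior \emph{Lipschitz at $\theta^*$} if $|\log\pi(\theta)-\log\pi(\theta^*)|\le C|\theta-\theta^*|$ near $\theta^*$. Differentiability at $\theta^*$ suffices.

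To state the result, define
\[
Q^*(\mu)=\cN\big(\mu,N^{-1}\diag(H)^{-1}\big),\qquad D(F)=\kl\big(F\|Q^*(\mu_F)\big),\qquad \tau=\frac{1-2\alpha_n}{2-2\alpha_n},
\]
\[
\cF_t(\mu,\nu)=\quan_t\big\{(\mu-\hat\theta_j)^\top H(\mu-\hat\theta_j)-(\nu-\hat\theta_j)^\top H(\nu-\hat\theta_j)\ \big|\ j\in\cB^c\big\}.
\]
These quantities arise as follows. If $P_j$ were exactly $\cN(\hat\theta_j,(NH)^{-1})$, every product distribution $F$ would satisfy
\[
\kl(F\|P_j)=D(F)+\tfrac N2(\mu_F-\hat\theta_j)^\top H(\mu_F-\hat\theta_j)+\text{constant}.
\]
The term $D(F)$ does not depend on $j$, so it passes through the median. The median of the remaining differences lies between $\frac N2\cF_{1-\tau}$ and $\frac N2\cF_\tau$. Our proof carries out this calculation on the log-likelihood itself, without approximating $P_j$.

\begin{theorem}\label{thm:main}
Let Conditions \ref{c:prior} to \ref{c:third} hold. Suppose that the prior is Lipschitz at $\theta^*$, or that $m\ge\sqrt n/(\log n)^{3/2}$. For every $\gamma>0$, with probability at least $1-O(n^{-\gamma})$,
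\begin{align}
\kl\big(\hat F\|Q^*(\mu_{\hat F})\big)&\le C\frac{m(\log n)^{3/2}}{\sqrt n}+\frac{mn}2\min_\mu\max_\nu\cF_\tau(\mu,\nu)-\frac{mn}2\min_\mu\max_\nu\cF_{1-\tau}(\mu,\nu),\label{eq:kl}\\
\max_\nu\cF_{1-\tau}(\mu_{\hat F},\nu)&\le\min_\mu\max_\nu\cF_\tau(\mu,\nu)+C\frac{(\log n)^{3/2}}{n^{3/2}}.\label{eq:mean}
\end{align}
Under Conditions \ref{c:prior} to \ref{c:third} alone, the same holds after adding $C$ to the right side of \eqref{eq:kl} and $C/(mn)$ to that of \eqref{eq:mean}.
\end{theorem}

Inequalities \eqref{eq:kl} and \eqref{eq:mean} are the two assertions of Theorem 4 in \citet{yan}. The variables $\mu,\nu$ may range over $\Theta$ or over $\R^p$; the proof shows that the values agree. The local hypothesis on the prior is absent from the original statement, although the corresponding Assumption A1 of \citet{hanyang} includes differentiability. It cannot simply be dropped.

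\begin{example}\label{ex:prior}
Take $p=m=1$, $\alpha_n=0$, $\Theta=[-1,1]$, the model $\cN(\theta,1)$ with $\theta^*=0$, and $\pi(\theta)\propto\exp(\mathbf 1\{\theta>0\})$. All five conditions of \citet{yan} hold, and the right side of \eqref{eq:kl} tends to zero. However, for some $c>0$ and all large $n$, the left side exceeds $c$ with probability at least $c$.
\end{example}

\subsection{Statistical Rate of the Mean}

The localization step in the proof of Theorem~\ref{thm:main} already bounds the error of $\mu_{\hat F}$. A sharper estimate of the quantiles of the subset scores turns it into the following result.

\begin{theorem}\label{thm:rate}
Let Conditions \ref{c:prior} to \ref{c:third} hold, and put
\[
r_n=\frac{\alpha_n}{\sqrt n}+\sqrt{\frac{\log n}{mn}}+\frac{\log n}{n}.
\]
For every $\gamma>0$, with probability at least $1-O(n^{-\gamma})$,
\[
|\mu_{\hat F}-\theta^*|\le\big(\E_{\hat F}|\theta-\theta^*|^2\big)^{1/2}\le Cr_n.
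\]
If the prior is Lipschitz at $\theta^*$, the remainders in \eqref{eq:kl} and \eqref{eq:mean} can moreover be replaced by $Cmr_n\log n$ and $Cr_n(\log n)/n$, respectively.
\end{theorem}

Theorem 7 of \citet{yan} has $(\log n/n)^{3/4}$ in place of the last term of $r_n$. The range in which the rate is nearly optimal thus grows from $m=O(\sqrt n)$ to $m=O(n)$. Without contamination we have $\tau=1-\tau$, so the min-max terms in \eqref{eq:kl} cancel.

\begin{corollary}
If in addition $\alpha_n=0$ and the prior is Lipschitz at $\theta^*$, then with probability at least $1-O(n^{-\gamma})$,
\[
\kl\big(\hat F\|Q^*(\mu_{\hat F})\big)\le C\Big\{\sqrt{\frac mn}\,(\log n)^{3/2}+\frac mn(\log n)^2\Big\}.
\]
\end{corollary}

This bound vanishes for $m=o(n/\log^3n)$, whereas \eqref{eq:kl} requires $m=o(\sqrt n/\log^{3/2}n)$.

\section{Concluding Remarks}\label{sec:conclusion}

The BvM theorem for $\mvb$ rests on two bounds for the variational objective on a typical subset, together with the monotonicity, translation equivariance and oddness of the median. We have not treated the two-stage estimator of \citet{yan} for models with local latent variables, whose objective contains a further term. Growing dimension and the convergence of algorithms for \eqref{eq:def} are also outside the scope of this paper.

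\appendix

\section{Technical Lemmas}\label{app:lemmas}

We translate so that $\theta^*=0$. We may assume that $n$ is large, since the probability bounds are otherwise vacuous. Write
\[
\eps=\sqrt{\log n/n},\qquad h(\theta)=\tfrac12\theta^\top H\theta,\qquad H_d=\diag(H),\qquad s(F)=(\E_F|\theta|^2)^{1/2}.
\]
For a clean subset, define
\[
R_j(\theta)=\frac{\cL_j(0)-\cL_j(\theta)}n,\qquad R=\E R_j,\qquad \xi_j=-\nabla R_j(0),\qquad W_j(\theta)=R_j(\theta)+\xi_j^\top\theta.
\]
Call a clean subset \emph{regular} if $|\xi_j|\le C_0\eps$ and $\|\nabla^2(R_j-R)\|\le C_0\eps$ on the convex hull of $\Theta$.

We use Bernstein's inequality in the following form \citep[Section 2.8]{vershynin}. For $0<t\le1$, the average of $n$ i.i.d.\ centered variables of bounded sub-exponential norm exceeds $t$ in absolute value with probability at most $2e^{-cnt^2}$.

\begin{lemma}\label{lem:regular}
If $C_0$ is large enough, each clean subset is regular with probability at least $1-n^{-\gamma-1}$. For a regular subset and all $\theta\in\Theta$,
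\[
W_j(\theta)\ge\tfrac{c_l}2|\theta|^2,\qquad |W_j(\theta)-h(\theta)|\le C(\eps|\theta|^2+|\theta|^3),\qquad |H\hat\theta_j-\xi_j|\le C\eps^2.
\]
\end{lemma}

\begin{proof}
By Condition~\ref{c:third}, $\nabla^2\ell(\cdot,X)$ is Lipschitz with a non-random constant. Fix $a>0$ such that $ae_l\in\Theta$ for every coordinate vector $e_l$. Uniformly on the convex hull of $\Theta$,
\[
\nabla^2\ell(\theta,X)e_l=a^{-1}\{\nabla\ell(ae_l,X)-\nabla\ell(0,X)\}+O(1).
\]
So the Hessian has a sub-exponential envelope, by Condition~\ref{c:grad}. We may therefore differentiate under the expectation, which gives $\E\xi_j=-\nabla R(0)=0$ and $|R-h|\le C|\theta|^3$. Apply Bernstein's inequality to the entries of $\xi_j$, and to those of $\nabla^2(R_j-R)$ on an $\eps$-net of size $O(n^{p/2})$. A union bound and the Lipschitz property prove the first claim.

The function $W_j-R$ and its gradient vanish at $0$, so regularity gives $|W_j-R|\le C_0\eps|\theta|^2/2$. Together with $R\ge c_l|\theta|^2$, this proves both bounds on $W_j$. Next, $R_j(\hat\theta_j)\le0$ gives $\frac{c_l}2|\hat\theta_j|^2\le\xi_j^\top\hat\theta_j$, and so $|\hat\theta_j|\le C\eps$. Hence $\hat\theta_j$ is interior, and $\xi_j=\nabla W_j(\hat\theta_j)=H\hat\theta_j+O(\eps^2)$.
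\end{proof}

The next lemma serves only to handle the conditioning on $\Theta$.

\begin{lemma}\label{lem:trunc}
Let $\Gamma$ be a factorized Gaussian, $F=\Gamma(\cdot|\Theta)$, and let $t>0$ be small enough. If $s(\Gamma)\le t$ or $s(F)\le t$, then $\Gamma(\Theta^c)$, $\E_F|\theta|^3$, $|\mu_F-\mu_\Gamma|$ and $\|\Sigma_F-\Sigma_\Gamma\|$ are all $O(t^3)$.
\end{lemma}

\begin{proof}
Suppose that $s(F)\le t$. Cut the cube $[-6t,6t]^p\subset\Theta$ into three equal slabs along one coordinate, and let $\cN(a,\sigma^2)$ be the corresponding marginal of $\Gamma$. By Markov's inequality, the middle slab has $F$-mass at least $3/4$. As $\Gamma$ is a product, $\cN(a,\sigma^2)$ gives $[-2t,2t]$ at least three times the mass of either adjacent interval of the same length. This forces $|a|\le2t$. The density then varies on $[-6t,6t]$ by a factor at most $\exp(32t^2/\sigma^2)$, which must be at least $3$. So $\sigma^2\le32t^2$.

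In both cases, therefore, $s(\Gamma)\le Ct$ and $\E_\Gamma|\theta|^3\le Ct^3$. Since $|\theta|\ge c$ outside $\Theta$, we get $\int_{\Theta^c}(1+|\theta|^3)\,d\Gamma\le Ct^3$. Thus $\E_F\varphi=\E_\Gamma\varphi+O(t^3)$ whenever $|\varphi|\le1+|\theta|^3$, and the claims follow.
\end{proof}

Let $\kappa=0$ if the prior is Lipschitz at $0$, and $\kappa=1$ otherwise. Fix a scale $r$ and a remainder $\Delta$ satisfying
\begin{equation}\label{eq:scale}
\max(\eps^2,N^{-1/2})\le r\le3\eps,\qquad \Delta=\eps^2r+\kappa/N\le2r^2.
\end{equation}
Both $r=\eps$ and $r=r_n$ are allowed. Our Gaussian competitors are $G_\nu=Q^*(\nu)(\cdot|\Theta)\in\cQ$.

We have $D(F)=\E_F\log f+\frac N2\tr(H_d\Sigma_F)+\text{constant}$. Hence, for clean $j$ and up to a term that does not depend on $F$, the quantity $\kl(F\|P_j)/N$ equals
\begin{equation}\label{eq:k}
k_j(F)=\frac{D(F)}N-\frac12\tr(H_d\Sigma_F)+\E_FW_j-\xi_j^\top\mu_F-\frac1N\E_F\log\frac{\pi(\theta)}{\pi(0)}.
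\end{equation}
The omitted term contains the normalizing constant of $P_j$ and cancels in \eqref{eq:def}. Since $\Theta$ is bounded, the last term of \eqref{eq:k} is $O(1/N)$, and it is also $O(\{s(F)+\kappa\}/N)$.

\begin{lemma}\label{lem:k}
Fix $A\ge1$; constants may depend on $A$. For regular $j$ and $F\in\cQ$,
\begin{align}
k_j(F)&\ge\tfrac{c_l}4s(F)^2-\xi_j^\top\mu_F-C/N,\label{eq:k1}\\
k_j(F)&=D(F)/N+h(\mu_F)-\xi_j^\top\mu_F+O(\Delta)&&\text{if }s(F)\le Ar,\label{eq:k2}\\
k_j(G_\nu)&=h(\nu)-\xi_j^\top\nu+O(\Delta)&&\text{if }|\nu|\le Ar.\label{eq:k3}
\end{align}
\end{lemma}

\begin{proof}
For $\lambda>0$,
\[
0\le\kl\big(F\|\cN(\mu_F,(\lambda NH_d)^{-1})\big)=D(F)-(1-\lambda)\tfrac N2\tr(H_d\Sigma_F)-\tfrac p2\log\lambda.
\]
Take $\lambda=\rho c_l/2$ and use $\tr(H_d\Sigma_F)\le s(F)^2/\rho$. The first two terms of \eqref{eq:k} then sum to at least $-\frac{c_l}4s(F)^2-C/N$. As $\E_FW_j\ge\frac{c_l}2s(F)^2$, we obtain \eqref{eq:k1}.

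If $s(F)\le Ar$, Lemmas \ref{lem:regular} and \ref{lem:trunc} give
\[
\E_FW_j=h(\mu_F)+\tfrac12\tr(H\Sigma_F)+O(\eps r^2+r^3),\qquad \tr\{(H-H_d)\Sigma_F\}=O(r^3).
\]
The second estimate holds because $\Sigma_\Gamma$ is diagonal. The prior contributes $O((r+\kappa)/N)$. All these errors are $O(\Delta)$ by \eqref{eq:scale}, which proves \eqref{eq:k2}.

Finally, $s(Q^*(\nu))\le Cr$. By Lemma~\ref{lem:trunc}, $s(G_\nu)\le Cr$ and $\mu_{G_\nu}=\nu+O(r^3)$. Also
\[
0\le D(G_\nu)\le\kl\big(G_\nu\|Q^*(\nu)\big)=-\log Q^*(\nu)(\Theta)=O(r^3).
\]
So \eqref{eq:k3} follows from \eqref{eq:k2} with a larger $A$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $m'=|\cB^c|\ge(1-\alpha_n)m$, so that $(1-\tau)m'\ge m/2$. The $k$-th largest entry of a list is at least the $k$-th largest entry of any sublist. Hence, for all real $x_1,\dots,x_m$,
\begin{equation}\label{eq:sandwich}
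\med_{1\le j\le m}x_j\ge\quan_{1-\tau}(x_j\mid j\in\cB^c).
\end{equation}
Put $u(v)=\quan_{1-\tau}(v^\top H\hat\theta_j\mid j\in\cB^c)$ and $\Psi_t(\mu)=\frac12\sup_\nu\cF_t(\mu,\nu)$. Expanding the squares gives
\begin{equation}\label{eq:F}
\tfrac12\cF_{1-\tau}(\mu,\nu)=h(\mu)-h(\nu)+u(\nu-\mu),\qquad \cF_\tau(\mu,\nu)=-\cF_{1-\tau}(\nu,\mu).
\end{equation}
For a sufficiently large constant $C_1$, let $\cE(r)$ be the event that the following hold for every $v\in\R^p$:
\begin{itemize}
\item[(E1)] $|u(v)|\le C_1r|v|$;
\item[(E2)] if $x_j\ge v^\top\xi_j$ for all regular $j$, then $\med_{1\le j\le m}x_j\ge u(v)-C_1\eps^2|v|$.
\end{itemize}
By Lemma~\ref{lem:regular} and \eqref{eq:sandwich}, $\cE(\eps)$ occurs whenever all clean subsets are regular. The rest of the argument is deterministic.

\begin{proposition}\label{prop:key}
On $\cE(r)$, we have $s(\hat F)\le Cr$ and
\begin{equation}\label{eq:key}
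D(\hat F)/N+\Psi_{1-\tau}(\mu_{\hat F})\le\min_\mu\Psi_\tau(\mu)+C\Delta.
\end{equation}
\end{proposition}

\begin{proof}
Let $M(F,G)$ be the median in \eqref{eq:def} divided by $N$. Then $M(G,F)=-M(F,G)$.

\emph{Step 1: comparison with a Gaussian.} Fix $A\ge1$ and $|\nu|\le Ar$. For every regular $j$, Lemma~\ref{lem:k} gives
\[
k_j(F)-k_j(G_\nu)\ge(\nu-\mu_F)^\top\xi_j+
\begin{cases}
\frac{c_l}4s(F)^2-Cr^2&\text{for all }F\in\cQ,\\[2pt]
D(F)/N+h(\mu_F)-h(\nu)-C\Delta&\text{if }s(F)\le Ar.
\end{cases}
\]
Only the linear term depends on $j$. Apply (E2) with $v=\nu-\mu_F$, for which $|v|\le s(F)+Ar$. In the first case, (E1) bounds the resulting loss by $Cr\{s(F)+r\}\le\frac{c_l}8s(F)^2+Cr^2$. In the second case, use \eqref{eq:F}. We obtain
\begin{align}
M(F,G_\nu)&\ge\tfrac{c_l}8s(F)^2-Cr^2&&\text{for all }F\in\cQ,\label{eq:far}\\
M(F,G_\nu)&\ge D(F)/N+\tfrac12\cF_{1-\tau}(\mu_F,\nu)-C\Delta&&\text{if }s(F)\le Ar.\label{eq:near}
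\end{align}

\emph{Step 2: the finite-dimensional problem.} For $t\in\{\tau,1-\tau\}$, the function $\cF_t$ is continuous and $\cF_t(\mu,\mu)=0$, so $\Psi_t\ge0$. By (E1) and \eqref{eq:F},
\[
c|\mu|^2-C|\nu|^2-Cr^2\le\cF_t(\mu,\nu)\le C|\mu|^2-c|\nu|^2+Cr^2.
\]
The upper bound shows that the supremum defining $\Psi_t(\mu)$ is attained at some $|\nu|\le C(|\mu|+r)$, and that $\Psi_t(0)\le Cr^2$. The lower bound at $\nu=0$ gives $\Psi_t(\mu)\ge c|\mu|^2-Cr^2$. So the lower semicontinuous function $\Psi_t$ attains its minimum within distance $Cr$ of $0$. In particular, restricting the variables to $\Theta$ does not change the min-max values. Let $\mu_0$ minimize $\Psi_\tau$.

\emph{Step 3: upper bound on the value.} Use Step 1 with $\nu=\mu_0$ and exchange the players. By \eqref{eq:far}, there is a constant $A'$ such that $M(G_{\mu_0},F)\le0$ whenever $s(F)>A'r$. For all other $F$, \eqref{eq:near}, \eqref{eq:F} and $D(F)\ge0$ give
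\[
M(G_{\mu_0},F)\le\tfrac12\cF_\tau(\mu_0,\mu_F)+C\Delta\le\Psi_\tau(\mu_0)+C\Delta.
\]
The estimator does at least as well as $G_{\mu_0}$, up to the tolerance $1/(nN)\le\Delta$. Therefore
\begin{equation}\label{eq:value}
\sup_{G\in\cQ}M(\hat F,G)\le\Psi_\tau(\mu_0)+C\Delta\le Cr^2.
\end{equation}

\emph{Step 4: lower bound on the value.} Take $G=G_0$ in \eqref{eq:value}. Then \eqref{eq:far} yields $s(\hat F)\le Cr$. By Step 2, $\cF_{1-\tau}(\mu_{\hat F},\cdot)$ is maximized at some $|\nu|\le Cr$. Take $G=G_\nu$ in \eqref{eq:value}. Then \eqref{eq:near} yields \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m\le n$, Lemma~\ref{lem:regular} and a union bound show that all clean subsets are regular with probability at least $1-n^{-\gamma}$, and we take $r=\eps$. After enlarging $C_0$, this covers every $m$ bounded by a fixed power of $n$, and it needs only $\alpha_n<1/2$. For unrestricted $m$, we take $r=r_n\le3\eps$ and use Lemma~\ref{lem:quant} below. In either case, \eqref{eq:key} holds with $\Delta\le3\eps^3+\kappa/N$.

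Bounding $\Psi_{1-\tau}(\mu_{\hat F})$ below by $\min\Psi_{1-\tau}$ and multiplying by $N$ gives \eqref{eq:kl}, with remainder $C(N\eps^3+\kappa)$. Dropping $D(\hat F)\ge0$ gives \eqref{eq:mean}, with remainder $C(\eps^3+\kappa/N)$. Finally, $N\eps^3=m(\log n)^{3/2}/\sqrt n$, and either hypothesis of the theorem implies $\kappa\le N\eps^3$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We use two classical results \citep[Sections 2.1, 2.9 and 8.3]{vershynin}. The first is the Berry--Esseen theorem: the distribution function of a standardized sum of $n$ i.i.d.\ centered copies of $Y$ is within $C\E|Y|^3/\{(\E Y^2)^{3/2}\sqrt n\}$ of $\Phi$. The second is the Vapnik--Chervonenkis bound combined with the bounded differences inequality: for $k$ i.i.d.\ vectors in $\R^p$, with probability at least $1-e^{-x}$, the empirical and true probabilities of every half-space differ by at most $C\sqrt{(p+x)/k}$.

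\begin{lemma}\label{lem:quant}
For every $m$, the event $\cE(r_n)$ has probability at least $1-O(n^{-\gamma})$.
\end{lemma}

\begin{proof}
Note that $\delta\le\tau\le1/2$, $1/2-\tau\le\alpha_n$ and $m'>m/2$. Let $b$ be the number of clean subsets that are not regular. By Lemma~\ref{lem:regular} and Markov's inequality, $b<m/n$ with probability at least $1-n^{-\gamma}$. We work on this event, on which $b=0$ if $m\le n$.

Let $y_1\le\dots\le y_{m'}$ be the ordered values of $v^\top\xi_j$ over $j\in\cB^c$. Put
\[
k_-=\lceil\tau m'\rceil-b,\qquad k_+=\lfloor\tau m'\rfloor+1+b,
\]
which lie in $[1,m']$ for large $n$. Altering $b$ entries of a list shifts its order statistics by at most $b$ ranks. Hence Lemma~\ref{lem:regular} gives
\[
y_{k_-}-C\eps^2|v|\le u(v)\le y_{k_+}+C\eps^2|v|,
\]
and, by \eqref{eq:sandwich}, the median in (E2) is at least $y_{k_-}$. We already know (E2) when $b=0$. It therefore suffices to prove, for all $v$, that
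\begin{equation}\label{eq:goal}
|y_{k_\pm}|\le Cr_n|v|,\qquad\text{and}\qquad y_{k_+}-y_{k_-}\le C\eps^2|v|\ \text{ if }m>n.
\end{equation}
Let $K$ be a large constant.

\emph{Case $m\ge K\log n$.} Put $\sigma_v^2=\E\{v^\top\nabla\ell(0,X)\}^2\le C|v|^2$. Almost surely, $v^\top\xi_j=0$ for all clean $j$ and all $v$ with $\sigma_v=0$, so we may assume $\sigma_v>0$. The $L^2$ and $L^3$ norms are equivalent on the finite-dimensional space of variables $v^\top\nabla\ell(0,X)$. So the Berry--Esseen bound is $C/\sqrt n$, uniformly in $v$.

Set $\beta=\sqrt{\log n/m}+1/\sqrt n$. By the two results above, with probability at least $1-n^{-\gamma}$ and for all such $v$, the empirical distribution function of the values $\sqrt n\,v^\top\xi_j/\sigma_v$, $j\in\cB^c$, is within $C\beta$ of $\Phi$. Evaluating it at and just below an order statistic gives
\[
\Phi(\sqrt n\,y_{k_\pm}/\sigma_v)=k_\pm/m'+O(\beta)=\tau+O(\beta).
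\]
For large $K$ and $n$, this lies in $[\delta/2,1-\delta/2]$, where $\Phi^{-1}$ is Lipschitz. Thus
\[
y_{k_\pm}=\frac{\sigma_v}{\sqrt n}\big\{\Phi^{-1}(\tau)+O(\beta)\big\}.
\]
Now $|\Phi^{-1}(\tau)|\le C\alpha_n$ and $\beta/\sqrt n\le r_n$, while $\beta/\sqrt n\le2\eps^2$ if $m>n$. This proves \eqref{eq:goal}.

\emph{Case $m<K\log n$.} Here $m\le n$, $b=0$ and $k_-\ge\delta m/2$. Let $t=B\eps/\sqrt m$ for a constant $B$. Bernstein's inequality gives $\mathbb P(|\xi_j|>t)\le2p\,n^{-cB^2/m}$. By independence, the probability that at least $k_-$ clean subsets have $|\xi_j|>t$ is at most
\[
2^m(2p)^m\,n^{-cB^2\delta/2}\le n^{K\log(4p)-cB^2\delta/2}\le n^{-\gamma},
\]
once $B$ is large. Outside this event, $|y_{k_\pm}|\le t|v|\le Br_n|v|$, because $m'+1-k_+=\lceil(1-\tau)m'\rceil\ge k_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply Proposition~\ref{prop:key} with $r=r_n$. This gives $|\mu_{\hat F}|\le s(\hat F)\le Cr_n$. If $\kappa=0$, then $\Delta=r_n(\log n)/n$ and $N\Delta=mr_n\log n$, which are the stated remainders.
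\end{proof}

\section{Details for Example \ref{ex:prior} and Remark \ref{rem:family}}\label{app:extra}

\paragraph{The discontinuous prior.}
Let $Z=n^{-1/2}\sum_iX_i$, and work on the event $Z\in[1,2]$, whose probability is a positive constant. Since $m=1$, the estimator minimizes $\kl(F\|P_1)$. Up to an additive constant, this is
\[
J(F)=D(F)+\tfrac12(\sqrt n\,\mu_F-Z)^2-F(\theta>0).
\]
For $a\in[1,3]$ and $\sigma\in[1/2,1]$, the value of $J$ at the conditioned $\cN(a/\sqrt n,\sigma^2/n)$ is $\psi(a,\sigma)+o(1)$ uniformly, where
\[
\psi(a,\sigma)=\tfrac12(\sigma^2-1)-\log\sigma+\tfrac12(a-Z)^2-\Phi(a/\sigma).
\]
A minimizer $a_0$ of $\psi(\cdot,1)$ over $\R$ satisfies $a_0=Z+\Phi'(a_0)\in[1,3]$. So $\partial_\sigma\psi(a_0,1)=a_0\Phi'(a_0)\ge\Phi'(3)$. The second derivative in $\sigma$ is bounded, and hence a fixed $\sigma<1$ gives $J(\hat F)\le\psi(a_0,1)-c+o(1)$.

On the other hand, Pinsker's inequality gives $\hat F(\theta>0)\le\Phi(\sqrt n\,\mu_{\hat F})+\{D(\hat F)/2\}^{1/2}$. Thus $J(\hat F)\ge\psi(a_0,1)-\{D(\hat F)/2\}^{1/2}$, and $D(\hat F)$ is bounded away from zero.

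\paragraph{Unconditioned Gaussians.}
Suppose that the $P_j$ live on $\R^p$, and that Conditions \ref{c:prior} and \ref{c:third} and the quadratic growth in Condition~\ref{c:growth} hold on $\R^p$. Let $\cQ$ consist of unconditioned factorized Gaussians with means in $\Theta$ and variances below a fixed constant.

The entries of $\nabla^2\ell(\theta,X)$ have sub-exponential norm $O(1+|\theta|)$. Use the net argument of Lemma~\ref{lem:regular} on the ball of radius $1/\eps$, and the Lipschitz bound outside it. With the same probability as before, $\|\nabla^2(R_j-R)(\theta)\|\le C\eps(1+|\theta|^2)$ on $\R^p$, and we add this to the definition of regularity. Every $F\in\cQ$ has $s(F)\le C$ and $\E_F|\theta|^k\le C_ks(F)^k$. Consequently,
\[
\E_F|W_j-R|\le C\eps\,s(F)^2,\qquad \E_F|R-h|\le Cs(F)^3,\qquad \E_F\Big|\log\frac{\pi(\theta)}{\pi(0)}\Big|\le C\{s(F)+\kappa\}.
\]
These bounds and $R\ge c_l|\theta|^2$ give Lemma~\ref{lem:k} with $G_\nu=Q^*(\nu)$, without Lemma~\ref{lem:trunc}. Appendices \ref{app:main} and \ref{app:rate} are unchanged.

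\end{document}
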